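# The Detection Boundary of Model Selection Tests for Regular Analytic Likelihoods

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This article determines which alternatives a uniformly valid test can detect when two possibly misspecified parametric models are ranked by Kullback–Leibler distance. The data are iid, the log-likelihoods are analytic in the parameters, and the data-generating processes satisfy moment, support, and identification conditions. A sequence of alternatives is then detectable if and only if an explicit distance to the null is of larger order than $n^{-1/2}$. A single test, based on an auxiliary regression, detects all such sequences. In a logit-versus-probit example with signal strength $\tau$, this test is consistent once $n\gg\tau^{-2}$, whereas Vuong's statistic keeps its null limit for $n\ll\tau^{-4}$. In the same example, every asymptotically similar test misses some detectable sequence. Analyticity cannot be weakened to infinite differentiability: for one pair of smooth one-parameter models, every valid test misses a detectable sequence.

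**KEYWORDS:** Overlapping models; Power enhancement; Power envelope; Uniform size control; Vuong test

## 1. Introduction

Vuong (1989) proposed choosing between two parametric models by testing whether the difference $d$ of their Kullback–Leibler (KL) distances to the truth is zero. The problem is nonstandard because the standard deviation $\sigma$ of the log-likelihood ratio vanishes where the models overlap. Schennach and Wilhelm (2017), henceforth SW, obtained a uniformly standard normal null limit by reweighting alternate observations. Their test detects gaps $d$ of larger order than $(\sigma+\varepsilon_n)/\sqrt n$, where their theory requires the regularization parameter $\varepsilon_n$ to satisfy $n^{1/4}\varepsilon_n\to\infty$.

Shi (2015) and Liao and Shi (2020) worked instead with a second-order expansion of the likelihood ratio. In fixed dimension, with a nonvanishing quadratic term, this reaches gaps of larger order than $\sigma/\sqrt n+1/n$. That is the best guarantee I know of. Recent work treats panel models (Hahn et al. 2026) and minimum-distance inference on functionals with a vanishing gradient and a nonzero Hessian (Bei and Navjeevan 2026).

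This article asks how much further any valid test can go, one sequence of alternatives at a time. For analytic models and the regular data-generating processes of Section 2, the answer depends on a quantity $\rho(P)$, the smallest uncentered multiple correlation in a family of auxiliary regressions. No valid test has asymptotic power above $\Phi(\sqrt n\rho-z_{1-\alpha})$. The sample version of $\sqrt n\rho$ has uniformly bounded mean squared error, and it gives a valid test that is consistent whenever any valid test is. This covers all gaps of larger order than $\sigma/\sqrt n+1/n$, and in some models also gaps far below $1/n$.

Two examples show the limits of other approaches. In a comparison of logit with probit, tests based on the second-order expansion need the square of the optimal sample size. There, exact asymptotic null rejection rates, which SW's test is designed to deliver, are incompatible with detecting every detectable alternative. The second example shows that for infinitely differentiable models no valid test need detect every detectable alternative.

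The optimality notion is the composite-null analog of unenhanceability (Kock and Preinerstorfer 2019, following Fan, Liao, and Yao 2015). For a point null, Kock and Preinerstorfer showed that unenhanceable tests typically exist in fixed dimension and fail to exist in growing dimension. Here the set of data-generating processes can be infinite-dimensional and both outcomes occur.

Several ingredients are borrowed. Measuring difficulty by the distance to the nearest null distribution is classical (e.g., Donoho and Liu 1991), and Zhu and Duchi (2026) used it to characterize detectability for tests of a mean. Lam and Zhou (2017) stacked first-order conditions with a value equation to obtain pointwise valid empirical likelihood intervals for an optimal value. The statistic below applies that device in continuous-updating form (Hansen, Heaton, and Yaron 1996), with a chi-bar-square critical value (Kudô 1963). Using analyticity to control a normalized likelihood process follows Watanabe (2009). The contributions here are the characterization of detectability in Vuong's problem, its attainment by one test, and the two examples.

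All proofs are collected in the Appendix.

## 2. Setup

Let $X_1,\dots,X_n$ be iid with distribution $P$, and let $\hat P$ be their empirical distribution. Write $Ph:=\int h\,dP$ and $\|h\|_P:=(Ph^2)^{1/2}$. Models A and B have densities $f_A(x;a)$ and $f_B(x;b)$ with respect to a $\sigma$-finite measure $\mu$. The parameter sets $\Theta_A\subset\mathbb R^p$ and $\Theta_B$ are finite-dimensional, compact, and convex, with nonempty interiors. For $k=A,B$ and $\theta=(a,b)\in\Theta:=\Theta_A\times\Theta_B$, put

$$\ell_k:=\ln f_k,\qquad s(a):=\nabla_a\ell_A(\cdot\,;a),\qquad L(\theta):=\ell_A(\cdot\,;a)-\ell_B(\cdot\,;b).$$

The KL gap is $d(P):=\max_aP\ell_A(a)-\max_bP\ell_B(b)$. Model A is better when $d(P)>0$. By symmetry, only this direction is considered.

**Assumption 1.** There are open complex neighborhoods $\Omega_k$ of $\Theta_k$ and a finite measurable function $F\ge1$ such that, for every $x$ and $k=A,B$, $\ell_k(x;\cdot)$ extends holomorphically to $\Omega_k$ with $|\ell_k(x;\cdot)|\le F(x)$.

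Examples include exponential families on compact subsets of the interior of the natural parameter space, Gaussian linear regressions with variance bounded away from zero, and logit and probit models with bounded covariates. The two models may be nested, overlapping, or disjoint.

**Definition 1.** Fix a probability measure $\nu$ with the same null sets as $\mu$. For $M\ge1$ and a nondecreasing function $\epsilon:(0,1]\to(0,1]$, the *class* $\mathcal P=\mathcal P(M,\epsilon)$ consists of the distributions $P\ll\mu$ that satisfy the following conditions.

(i) $PF^4\le M$.

(ii) $P(E)\ge\epsilon(\nu(E))$ whenever $\nu(E)>0$.

(iii) For $k=A,B$ there is a point $\theta_k^*$ whose $1/M$-neighborhood lies in $\Theta_k$ and such that, for all $\vartheta\in\Theta_k$,

$$P\ell_k(\theta_k^*)-P\ell_k(\vartheta)\ge|\vartheta-\theta_k^*|^2/M,\qquad|\nabla P\ell_k(\vartheta)|\ge|\vartheta-\theta_k^*|/M.$$

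A sequence $\{P_n\}$ is *regular* if it eventually lies in one class.

Condition (ii) prevents the support from shrinking along a sequence. Condition (iii) says that the pseudo-true value is a well-separated maximizer and, as in SW, the only root of the score equation. Write $\theta^*=(a^*,b^*):=(\theta_A^*,\theta_B^*)$, $L^*:=L(\theta^*)$, and $\sigma^2(P):=\operatorname{var}_P(L^*)$.

Fix $\alpha\in(0,1/2)$ and let $z:=\Phi^{-1}(1-\alpha)$. Tests may be randomized and may depend on the order of the observations.

**Definition 2.** A test $\psi_n$ is *valid* if $\limsup E_{P_n}\psi_n\le\alpha$ for every regular sequence with $d(P_n)=0$. It is *similar* if $E_{P_n}\psi_n\to\alpha$ for every such sequence. A regular sequence with $d(P_n)>0$ is *detectable* if some valid test is consistent against it, that is, $E_{P_n}\psi_n\to1$. A valid test is *unenhanceable* if it is consistent against every detectable sequence.

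The test that makes a sequence detectable may be designed with full knowledge of that sequence. An unenhanceable test must match all such tests at once.

## 3. The Test Statistic

A distribution $Q$ in a class with $d(Q)\le0$ satisfies $Qs(a)=0$ and $QL(\theta)\le0$ at its pseudo-true value. Equivalently, $Qh\le0$ for every $h$ in the cone

$$\mathcal C(\theta):=\{\lambda_1L(\theta)+\lambda_2's(a):\lambda_1\ge0,\ \lambda_2\in\mathbb R^p\}.$$

With the convention $0/0=0$, define

$$\rho(P):=\inf_{\theta\in\Theta}\ \sup_{h\in\mathcal C(\theta)}\frac{Ph}{\|h\|_P},\qquad T_n:=\sqrt n\,\rho(\hat P).\tag{1}$$

For $Q$ and $h$ as above we have $Ph\le(P-Q)h$. If $Q\ll P$, the Cauchy–Schwarz inequality therefore gives

$$\rho(P)\le\|dQ/dP-1\|_P.\tag{2}$$

Lemma 4 in the Appendix shows that some null distribution nearly attains this bound when $\rho(P)$ is small and $d(P)\ge0$. Thus $\rho$ is essentially the chi distance to the null.

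The statistic has a least squares form. Regress a vector of ones on $s(X_i;a)$ and $L(X_i;\theta)$, restricting the last coefficient to be nonnegative, and let $\mathrm{SSR}(\theta)$ be the sum of squared residuals. Then $T_n^2=n-\sup_\theta\mathrm{SSR}(\theta)$.

These regressors become collinear where the models overlap, so the objective in (1) can be discontinuous in $\theta$. Analyticity nevertheless ensures that $\rho$ is estimated at the parametric rate, uniformly and without regularization.

**Theorem 1.** Suppose Assumption 1 holds. For every class $\mathcal P$ there is a constant $C$ such that, for all $n\ge1$ and $P\in\mathcal P$,

$$E_P\big(T_n-\sqrt n\,\rho(P)\big)^2\le C.$$

## 4. The Model Selection Test

Let $\hat\theta$ be the maximum likelihood estimator. Let $\hat d$ and $\hat\sigma^2$ be the sample mean and variance of $L(X_i;\hat\theta)$, and let $t_n:=\sqrt n\hat d/\hat\sigma$ be Vuong's statistic. Define $c>z$ by

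$$\tfrac12\Pr(\chi^2_p>c^2)+\tfrac12\Pr(\chi^2_{p+1}>c^2)=\alpha.$$

The proposed test $\phi_n$ rejects in favor of model A when

$$T_n>c,\qquad\text{or}\qquad n\hat\sigma^2>\ln n\ \text{ and }\ t_n>z.\tag{3}$$

The first condition makes the test unenhanceable. The second recovers efficiency when the fitted models are clearly distinct, and no division of $\alpha$ between the two is needed. Applying (3) at level $\alpha/2$ in each direction gives a two-sided test.

*Remark 1.* The test is designed to attain a bound, and no claim is made about its small-sample performance. Computing $T_n$ requires a global search over $\theta$. When $n\sigma^2$ is bounded the test can be conservative, and it may have less power than Shi's test at alternatives where neither is consistent.

## 5. Large Sample Properties of the Test

### 5.1. Uniformity

**Theorem 2.** Suppose Assumption 1 holds. For every class $\mathcal P$,

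$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal P:\,d(P)\le0}E_P\phi_n\le\alpha.$$

*Remark 2.* SW assumed a Lyapunov-type bound on the standardized log-likelihood ratio (their inequality (3)). Here that bound follows from analyticity and conditions (i) and (ii), by Lemma 1(a). Their lower bounds on the variances of the individual log-likelihoods and scores are not needed.

### 5.2. The Detection Boundary

**Theorem 3.** Suppose Assumption 1 holds. Let $\{P_n\}$ be regular, with $d(P_n)\ge0$ and $\delta:=\limsup\sqrt n\rho(P_n)<\infty$. Then every valid test satisfies

$$\limsup_{n\to\infty}E_{P_n}\psi_n\le\Phi(\delta-z).$$

The same holds along any subsequence.

In the other direction, Theorem 1 and Chebyshev's inequality give

$$E_P\phi_n\ge1-\frac{C}{(\sqrt n\rho(P)-c)^2}\quad\text{whenever }P\in\mathcal P\text{ and }\sqrt n\rho(P)>c.\tag{4}$$

Theorems 2 and 3 and inequality (4) together yield the main result.

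**Corollary 1.** Suppose Assumption 1 holds. For a regular sequence with $d(P_n)>0$, the following are equivalent:

(a) the sequence is detectable;

(b) $\sqrt n\rho(P_n)\to\infty$;

(c) $E_{P_n}\phi_n\to1$.

In particular, $\phi_n$ is unenhanceable.

*Remark 3.* At small levels the bounds also match in their constants. To have limiting power $\beta\in(\alpha,1)$, any valid test needs $\sqrt n\rho\ge z+\Phi^{-1}(\beta)-o(1)$. For $\phi_n$, it suffices that $\sqrt n\rho\ge c+\sqrt{C/(1-\beta)}$. For a fixed class and fixed $\beta$, the ratio of these thresholds tends to one as $\alpha\to0$.

### 5.3. Local Power

The next theorem relates $\rho$ to the quantities in which earlier results are expressed.

**Theorem 4.** Suppose Assumption 1 holds, and let $\{P_n\}$ be regular with $d_n:=d(P_n)\ge0$. Write $\sigma_n:=\sigma(P_n)$ and $\rho_n:=\rho(P_n)$.

(i) We have $d_n=O(\rho_n\sigma_n+\rho_n^2)$. Hence $\phi_n$ is consistent if $d_n/(\sigma_n/\sqrt n+1/n)\to\infty$.

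(ii) If $n\sigma_n^2/\ln n\to\infty$ and $\sqrt nd_n/\sigma_n\to\delta<\infty$, then $E_{P_n}\phi_n\to\Phi(\delta-z)$, and no valid test has greater limiting power.

The sufficient condition in (i) is far from necessary, as the next section shows.

## 6. Logit Versus Probit

Let $X=(Y,W_1,W_2)$ with $Y\in\{0,1\}$. The covariates are independent. The first equals $1$ or $2$ with probabilities $2/3$ and $1/3$, and the second is uniform on $\{-1,1\}$. Both models use this covariate distribution, and they specify $\Pr(Y=1\mid W)$ as

$$\text{A: }\ G_A(a_1W_1+a_2W_2),\qquad\text{B: }\ G_B(bW_1).$$

The links are analytic near zero and satisfy, for some $\kappa>0$ and integer $q\ge2$,

$$G_B(x)=\tfrac12+x+O(x^2),\qquad G_B(x)-G_A(x)=\kappa x^q+O(x^{q+1}).$$

The parameter sets are sufficiently small closed balls around zero. The logit link $G_A(x)=(1+e^{-4x})^{-1}$ and the probit link $G_B(x)=\Phi(\sqrt{2\pi}x)$ give $q=3$ and $\kappa=(4-\pi)/3$. For these two links the balls may have any radius.

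Let $P_\tau$ have the same covariate distribution and $\Pr(Y=1\mid W)=\frac12+\tau(3-W_1)$. Then $d(P_0)=0$.

**Theorem 5.** In this example, $\{P_{\tau_n}\}$ is regular for any positive sequence $\tau_n\to0$, and the following hold.

(i) As $\tau\downarrow0$, $d(P_\tau)\asymp\tau^{q+1}$ and $\rho(P_\tau)\asymp\tau$. Thus $\phi_n$ is consistent against $P_{\tau_n}$ if and only if $n\tau_n^2\to\infty$.

(ii) Suppose $n\tau_n^{q+1}\to0$. Under both $P_{\tau_n}$ and $P_0$, $(n\hat d,n\hat\sigma^2)\to_d(Z^2/2,Z^2)$ with $Z\sim N(0,1)$. The sample Hessians and the sample covariance matrix of the stacked scores at $\hat\theta$ also have the same limits under both.

(iii) For every similar test there is a positive sequence $\tau_n\to0$ with $n\tau_n^2\to\infty$ along which its power tends to $\alpha$. Thus no similar test is unenhanceable.

The statistics and critical values of Vuong (1989) and Shi (2015) are computed from the quantities in (ii). Any decision rule based on these quantities, if almost surely continuous at their limit, behaves as it does under the null while $n\ll\tau^{-(q+1)}$. For SW's test under their Assumption 6, their Theorem 3 gives limiting power $\alpha$ whenever $d=O(n^{-3/4})$. The sample sizes at which these tests lack power compare with that of $\phi_n$ as follows.

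| Test | Behavior | Logit versus probit | General $q$ |
|---|---|---|---|
| SW | as under the null | $n=O(\tau^{-16/3})$ | $n=O(\tau^{-4(q+1)/3})$ |
| Rules based on (ii) | as under the null | $n\ll\tau^{-4}$ | $n\ll\tau^{-(q+1)}$ |
| $\phi_n$ | consistent | $n\gg\tau^{-2}$ | $n\gg\tau^{-2}$ |

Along this family, the detection boundary for the KL gap is $n^{-2}$ for logit versus probit. Other links put it below any prescribed power of $1/n$.

*Remark 4.* The proof of (iii) uses similarity only along null sequences converging to $P_0$, where the variances that SW require to be positive are positive. The conclusion therefore applies to any modification of their statistic that retains a uniformly standard normal null limit.

## 7. Smooth Likelihoods

It is natural to expect that Assumption 1 could be replaced by bounds on sufficiently many derivatives. This is false, whatever test is used. In the next theorem, Definition 1 is read with $F\equiv1$.

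**Theorem 6.** There are two one-parameter models whose log-likelihoods are infinitely differentiable in the parameter, with the derivative of each order $0,1,2,\dots$ bounded uniformly in $x$ and the parameter, that have the following property. For every valid test $\psi_n$ there is a regular sequence with $d(P_n)>0$ such that

(i) $\limsup E_{P_n}\psi_n\le\alpha$, and

(ii) another valid test, using only the first $\lceil n^{4/5}\rceil$ observations, is consistent against $\{P_n\}$.

In particular, no unenhanceable test exists for these models.

As the parameter crosses an interval shorter than $n^{-1/2}$, a smooth likelihood ratio can pass through arbitrarily many different directions. The comparison then contains a high-dimensional testing problem. Lemma 1 excludes this behavior for analytic models.

## Appendix: Proofs

Constants $C$ depend only on the models and the class, and may change from line to line. The norm $\|\cdot\|_{C^2}$ is the largest supremum over $\Theta_k$ of a function and its first two derivatives. Probability spaces are completed, so that extrema over $\theta$ are measurable. Assumption 1 is in force until Section A.4. By Cauchy's estimates, each fixed derivative of $\ell_k$ is then bounded by $CF$ near $\Theta_k$.

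### A.1. Auxiliary Lemmas

Let $\mathcal H$ be the set of all functions $\lambda_0+\lambda_1L(\theta)+\lambda_2's(a)$ with real coefficients and $\theta\in\Theta$.

**Lemma 1.** For $P\in\mathcal P$:

(a) Outside a single $\mu$-null set, $|h|\le CF\|h\|_P$ for all $h\in\mathcal H$.

(b) For $j=1,2$, the variable $\xi_j:=\sup\{|(\hat P-P)h^j|:h\in\mathcal H,\ \|h\|_P=1\}$ satisfies $E\xi_j^2\le C/n$.

(c) $E\|(\hat P-P)\ell_k\|_{C^2}^2\le C/n$.

*Proof.* By homogeneity it suffices to consider the functions $h_w$ indexed by $w=(\theta,\lambda)$ in the compact set $\mathcal W:=\Theta\times\{|\lambda|\le1\}$. On some bounded complex neighborhood $\Omega$ of $\mathcal W$, the map $w\mapsto h_w(x)$ is holomorphic and bounded by $CF(x)$. Let $\mathbb H$ be the separable Hilbert space of square-integrable holomorphic functions on $\Omega$. Its norm controls values and derivatives on compact subsets.

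For $j=1,2$, let $K_j(x)$ be the function $w\mapsto(h_w(x)/F(x))^j$. Then $K_j$ is a bounded measurable map into $\mathbb H$. Define

$$\mathcal V_j:=\Big\{\int\psi K_j\,d\nu:\psi\text{ bounded, measurable, complex}\Big\},\qquad N_j(w):=\int|h_w/F|^j\,d\nu.$$

If $g$ is orthogonal to $\mathcal V_j$, then $\langle K_j(x),g\rangle=0$ almost everywhere. By separability, $K_j(x)$ belongs to the closure $\bar{\mathcal V}_j$ outside one null set. The main step is the inequality

$$|g(w)|\le C\|g\|_{\mathbb H}N_j(w)\qquad(g\in\bar{\mathcal V}_j,\ w\in\mathcal W).\tag{5}$$

It is a variant of the classical division theorem with bounds, and can be proved directly.

Fix $w_0\in\mathcal W$. Every ideal in the ring of holomorphic germs at $w_0$ is finitely generated (Hörmander 1990, sec. 6.3). So there are $g_1,\dots,g_J\in\bar{\mathcal V}_j$ such that each $g\in\bar{\mathcal V}_j$ is, near $w_0$, a combination of them with holomorphic coefficients. The sets

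$$\{g\in\bar{\mathcal V}_j:|g(w)|\le m\max_i|g_i(w)|\text{ for all }w\in\Omega\text{ with }|w-w_0|<1/m\},\quad m\in\mathbb N,$$

therefore cover $\bar{\mathcal V}_j$. They are closed, convex, and symmetric, so by Baire's theorem one of them contains a ball around zero. Hence $|g(w)|\le C_0\|g\|_{\mathbb H}\max_i|g_i(w)|$ for all $g\in\bar{\mathcal V}_j$ on a fixed neighborhood of $w_0$.

Choose $\tilde g_i\in\mathcal V_j$ with $\|g_i-\tilde g_i\|_{\mathbb H}\le1/(2C_0)$. Applying the last bound to $g_i-\tilde g_i$ gives $\max_i|g_i|\le2\max_i|\tilde g_i|$ on that neighborhood. The definition of $\mathcal V_j$ gives $|\tilde g_i|\le CN_j$. A finite cover of $\mathcal W$ now proves (5).

Taking $g=K_1(x)$ in (5) yields $|h_w|/F\le C_1N_1(w)$ for all $w$, outside one null set. Hence $N_2\le C_1N_1^2$. If $N_1(w)>0$, the set $E:=\{|h_w|/F\ge N_1(w)/2\}$ satisfies $N_1\le N_1/2+C_1N_1\nu(E)$, so $\nu(E)\ge1/(2C_1)$. Condition (ii) and $F\ge1$ then give $N_1(w)\le C\|h_w\|_P$. This proves (a), and also shows that $N_j(w)\le C\|h_w\|_P^j$.

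The function $w\mapsto(\hat P-P)h_w^j$ is the element $(\hat P-P)(F^jK_j)$, which lies in $\bar{\mathcal V}_j$ almost surely. Its expected squared norm is at most $CPF^{2j}/n$. Applying (5) to it proves (b). The same variance bound for $(\hat P-P)\ell_k$, viewed as a square-integrable holomorphic function, proves (c). ∎

**Lemma 2.** Let $\Psi$ be a function on $\Theta_k$ with bounded third derivatives that satisfies condition (iii), in place of $P\ell_k$, at a point $\vartheta^*$. There are $\eta_0>0$, $M'$, and $C$, depending only on these bounds and $\Theta_k$, with the following property. If $\eta:=\|\tilde\Psi-\Psi\|_{C^2}\le\eta_0$, then $\tilde\Psi$ satisfies (iii) with constant $M'$ at a point $\tilde\vartheta$, and

$$|\tilde\vartheta-\vartheta^*|\le C\eta,\qquad0\le\tilde\Psi(\tilde\vartheta)-\tilde\Psi(\vartheta^*)\le C\eta^2.$$

*Proof.* Condition (iii) gives $\nabla\Psi(\vartheta^*)=0$ and $\nabla^2\Psi(\vartheta^*)\preceq-2I/M$. Choose first $r\le1/M$ and then $\eta_0$ small enough. Then $\nabla^2\tilde\Psi\preceq-I/M$ on the ball of radius $r$ around $\vartheta^*$. Outside the ball of radius $r/2$, we have $\tilde\Psi(\vartheta^*)-\tilde\Psi\ge r^2/(8M)$ and $|\nabla\tilde\Psi|\ge r/(4M)$.

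The maximizer $\tilde\vartheta$ therefore lies in the smaller ball. The inequalities in (iii) follow from strong concavity inside the larger ball, and from these bounds and the boundedness of $\Theta_k$ outside it. The last two claims follow from strong concavity and $|\nabla\tilde\Psi(\vartheta^*)|\le\eta$. ∎

By Lemmas 1(c) and 2, along every regular sequence $\hat\theta-\theta^*=O_P(n^{-1/2})$ and

$$\hat d=\hat PL^*+O_P(n^{-1}),\qquad\hat\sigma=\|L^*-\hat PL^*\|_{\hat P}+O_P(n^{-1/2}).\tag{6}$$

**Lemma 3.** Let $\{P_n\}$ be regular, with gap $d_n$ and with $n\sigma_n^2\to\infty$. Put $e:=(L^*-d_n)/\sigma_n$, $Z_n:=\sqrt n\hat Pe$, and $\delta_n:=\sqrt nd_n/\sigma_n$. Then $Z_n\to_dN(0,1)$, $\hat\sigma/\sigma_n\to_p1$, and $(\hat\sigma/\sigma_n)t_n=\delta_n+Z_n+o_P(1)$. If $\delta_n$ is bounded above, then also

$$T_n\le(\delta_n+Z_n)_++o_P(1),\qquad\sqrt n\rho(P_n)\le(\delta_n)_++o(1).$$

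*Proof.* Lemma 1(a) gives $P_ne^4\le C$. The first three claims follow from Lyapunov's theorem, Chebyshev's inequality, and (6).

Let $R$ be either $\hat P$ or $P_n$. Fix $\eta>0$ and set

$$\tilde e:=e-Re,\qquad v:=\{(\delta_n+\sqrt nRe)_++\eta\}/\sqrt n=O_P(n^{-1/2}).$$

The signed measure $d\tilde R:=(1-v\tilde e)\,dR$ has total mass one. Since $R\tilde e^2\to_p1$,

$$\sqrt n\,\tilde RL^*/\sigma_n=\delta_n+\sqrt nRe-\sqrt n\,vR\tilde e^2\le-\eta+o_P(1).$$

Also $\|\tilde R\ell_A-P_n\ell_A\|_{C^2}=O_P(n^{-1/2})$. By Lemma 2, with probability tending to one the maximizer $\tilde a$ of $\tilde R\ell_A$ satisfies $\tilde Rs(\tilde a)=0$ and

$$\tilde RL(\tilde a,b^*)\le\tilde RL^*+O_P(n^{-1})<0.$$

The last step uses $n^{-1}=o(\sigma_n/\sqrt n)$. On this event, every $h\in\mathcal C(\tilde a,b^*)$ satisfies $Rh\le vR(\tilde eh)\le v\|\tilde e\|_R\|h\|_R$. Thus $\rho(R)\le v\|\tilde e\|_R$. Since $\eta$ is arbitrary, both inequalities follow. ∎

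**Lemma 4.** For each class $\mathcal P$ there are $r_0>0$ and a class $\mathcal P'$ with the following property. If $P\in\mathcal P$, $d(P)\ge0$, and $\rho(P)<r\le r_0$, then some $Q\in\mathcal P'$ has $d(Q)=0$ and $dQ=(1+u)\,dP$, where

$$\|u\|_P\le r(1+Cr),\qquad\sup|u|\le C\sqrt r.$$

*Proof.* Choose $\theta=(a,b)$ at which the supremum in (1) is less than $r$. The cone $\mathcal C(\theta)$ is finitely generated, hence closed in $L^2(P)$. Let $\pi$ be the projection of the constant $1$ onto it. Then $P[(1-\pi)h]\le0$ for all $h\in\mathcal C(\theta)$. Also $P\pi=\|\pi\|_P^2$, so $\|\pi\|_P<r$.

The weight $1-\pi$ may be negative, so it is truncated in a way that preserves the relevant moments. Let the vector $e$ be an orthonormal basis of the span of $\mathcal C(\theta)$, and write $\pi=\gamma'e$ with $|\gamma|<r$. Put $\tilde e:=e1\{|e|\le r^{-1/2}\}$ and $\Gamma:=P\tilde e\tilde e'$. By Lemma 1(a), $\|\Gamma-I\|\le rP|e|^4\le Cr$. For small $r_0$, the function $\tilde\pi:=\gamma'\Gamma^{-1}\tilde e$ therefore satisfies

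$$P(e\tilde\pi)=\gamma=P(e\pi),\qquad\|\tilde\pi\|_P\le r(1+Cr),\qquad|\tilde\pi|\le C\sqrt r.$$

(If the span is trivial, take $\tilde\pi=0$.) Define $u_1$ by $1+u_1:=(1-\tilde\pi)/(1-P\tilde\pi)$. It obeys the bounds claimed for $u$.

For $v\in[0,1]$ let $dQ_v:=(1+vu_1)\,dP$. For small $r_0$ these densities lie between $1/2$ and $2$, and $\|(Q_v-P)\ell_k\|_{C^2}\le Cr$. By Lemma 2, all $Q_v$ lie in one class $\mathcal P'$.

By construction $Q_1h\le0$ on $\mathcal C(\theta)$, so $Q_1s(a)=0$ and $Q_1L(\theta)\le0$. Condition (iii) then forces $a$ to maximize $Q_1\ell_A$. Hence $d(Q_1)\le Q_1L(\theta)\le0\le d(Q_0)$. Since $d(Q_v)$ is continuous in $v$, it vanishes for some $v$. ∎

### A.2. Proofs of Theorems 1–4

*Proof of Theorem 1.* Let $h\in\mathcal H$ with $\|h\|_P=1$. Since $|\hat Ph|\le\|h\|_{\hat P}$,

$$\left|\frac{\hat Ph}{\|h\|_{\hat P}}-Ph\right|\le\big|1-\|h\|_{\hat P}\big|+|(\hat P-P)h|\le\xi_2+\xi_1.$$

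By Lemma 1(a), almost surely every $h\in\mathcal H$ with $\|h\|_P=0$ vanishes on the sample. Taking suprema and infima gives $|\rho(\hat P)-\rho(P)|\le\xi_1+\xi_2$. Lemma 1(b) completes the proof. ∎

*Proof of Theorem 2.* Take $P_n\in\mathcal P$ with $d(P_n)\le0$. By passing to subsequences, assume that $n\sigma_n^2$ either diverges or is bounded.

If it diverges, Lemma 3 applies with $\delta_n\le0$. Because $c>z>0$, each condition in (3) implies $Z_n>z-o_P(1)$. The rejection probability is therefore at most $\alpha+o(1)$.

If it is bounded, (6) gives $n\hat\sigma^2=O_P(1)$, so the second condition in (3) has vanishing probability. Let $e_1,\dots,e_m$, with $m\le p$, be an orthonormal basis in $L^2(P_n)$ of the span of the components of $s(a^*)$. Let $e_0$ be the normalized residual of $L^*$ on this span, or zero if the residual vanishes. Write $\mathbb G:=\sqrt n(\hat P-P_n)$.

Up to null functions, $\mathcal C(\theta^*)$ consists of the combinations of $e_0,\dots,e_m$ with a nonnegative coefficient on $e_0$. Its elements satisfy $P_nh\le0$ and $\|h\|_{\hat P}^2\ge(1-\xi_2)\|h\|_{P_n}^2$. Evaluating (1) at $\theta^*$ therefore gives, when $\xi_2<1$,

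$$T_n^2\le(1-\xi_2)^{-1}\Big\{\sum_{j=1}^m(\mathbb Ge_j)^2+(\mathbb Ge_0)_+^2\Big\}.$$

The functions $e_1,\dots,e_m$ have mean zero, so $e_0,\dots,e_m$ are uncorrelated. Their variances are at most one, and their fourth moments are bounded by Lemma 1(a). Along a further subsequence, the right side converges in distribution to a variable stochastically no larger than $\chi_p^2+Z_+^2$, where $Z$ is an independent standard normal. The probability that $\chi_p^2+Z_+^2\ge c^2$ is $\alpha$. ∎

*Proof of Theorem 3.* Apply Lemma 4 with $r=\rho(P_n)+1/n$. This gives a regular null sequence $dQ_n=(1+u_n)\,dP_n$ with $P_nu_n=0$ and $\sup|u_n|\to0$. If it is defined only along a subsequence, repeat one of its terms at the remaining indices. Validity gives $\limsup E_{Q_n}\psi_n\le\alpha$.

Every subsequence has a further one along which $\sqrt n\|u_n\|_{P_n}\to\delta_1\le\delta$. Along it, Taylor's formula and Lindeberg's theorem show that, under $P_n$,

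$$\Lambda_n:=\prod_{i=1}^n(1+u_n(X_i))\to_d\Lambda:=\exp(-\delta_1Z-\delta_1^2/2),\qquad Z\sim N(0,1).$$

For any $K>0$,

$$E_{P_n}\psi_n\le KE_{Q_n}\psi_n+E_{P_n}(1-K\Lambda_n)_+.$$

With $K:=\exp(\delta_1z-\delta_1^2/2)$, we have $E(1-K\Lambda)_+=\Phi(\delta_1-z)-K\alpha$. The upper limit of the right side is thus at most $\Phi(\delta_1-z)\le\Phi(\delta-z)$. ∎

*Proof of Theorem 4.* (i) If $\rho_n\ge r_0$, the bound follows from $d_n\le2P_nF$. Otherwise take $r\in(\rho_n,r_0]$ and $Q$ from Lemma 4. Lemma 2 gives $\max_bQ\ell_B(b)\le Q\ell_B(b^*)+Cr^2$, where $\theta^*$ refers to $P_n$. Hence

$$0=d(Q)\ge QL^*-Cr^2\ge d_n-\|u\|_{P_n}\sigma_n-Cr^2.$$

Let $r\downarrow\rho_n$. The consistency claim then follows from (4).

(ii) By Lemma 3, $n\hat\sigma^2>\ln n$ with probability tending to one, and $t_n\to_dN(\delta,1)$. Thus $\liminf E_{P_n}\phi_n\ge\Phi(\delta-z)$. The same lemma gives $\limsup\sqrt n\rho_n\le\delta$. Theorem 3 supplies the matching upper bound for every valid test, including $\phi_n$. ∎

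### A.3. Proof of Theorem 5

*Preliminary expansions.* Let $P_{\beta,\gamma,\zeta}$ have the given covariate distribution and

$$\Pr(Y=1\mid W)=\tfrac12+\Delta,\qquad\Delta:=\beta W_1+\gamma(3-2W_1)+\zeta W_2.$$

Then $P_\tau=P_{\tau,\tau,0}$. The variables $W_1$, $3-2W_1$, and $W_2$ are orthogonal in $L^2$. Up to an additive term common to both models, the conditional expected log-likelihood of a fitted probability $\frac12+g$ is

$$\tfrac12\ln(1-4g^2)+\Delta\ln\frac{1+2g}{1-2g},\quad\text{with derivative}\quad\frac{4(\Delta-g)}{1-4g^2}.\tag{7}$$

Under $P_0$, both population criteria are strongly concave on their parameter sets and are maximized at zero. The sample space is finite, so by Lemma 2 all distributions near $P_0$ lie in one class. With $r:=|\beta|+|\gamma|+|\zeta|$, the same lemma gives $\theta^*=O(r)$. The quadratic part of (7) is $4\Delta g-2g^2$, and therefore

$$b^*=\beta+O(r^2),\qquad d(P_{\beta,\gamma,\zeta})=2\zeta^2+O(r^3).\tag{8}$$

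Now let $P=P_{\beta,\gamma,0}$ and put $D(b):=P\ell_A(b,0)-P\ell_B(b)$. Integrating the derivative in (7) between the two fitted probabilities gives

$$D(b)=-4\kappa b^qE[W_1^q(\Delta-bW_1)]+O\big((r+|b|)^{q+2}\big).\tag{9}$$

The function $D$ is analytic in $(b,\beta,\gamma)$ and vanishes to order $q+1$ at the origin, so $D'(b^*)=O(r^q)$. Since $W_2$ has mean zero and is independent of $(Y,W_1)$, the gradient of $P\ell_A$ at $(b^*,0)$ is $(D'(b^*),0)$. Strong concavity then gives $a^*=(b^*,0)+O(r^q)$ and $d(P)=D(b^*)+O(r^{2q})$.

Finally, $E[W_1^q(3-2W_1)]=(2-2^q)/3$. With $K:=4\kappa(2^q-2)/3>0$, we obtain

$$d(P_{\beta,\gamma,0})=K\beta^q\gamma+O(r^{q+2}),\qquad\sup|L^*|=O(r^q).\tag{10}$$

*Part (i).* The order of $d(P_\tau)$ follows from (10). Inequality (2) with $Q=P_0$ gives $\rho(P_\tau)\le C\tau$.

Suppose that $\rho(P_\tau)<\eta\tau$ for some $\eta\in(0,1)$. For small $\tau$, Lemma 4 gives a null distribution $Q$ with $\|u\|_{P_\tau}\le2\eta\tau$. By Lemma 2 and (8), the maximizer $b$ of $Q\ell_B$ satisfies $|b-\tau|\le C(\eta+\tau)\tau$. The function $h:=\ell_A(b,0)-\ell_B(b)$ is bounded by $C\tau^q$, so (9) gives

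$$0=d(Q)\ge Qh\ge D(b)-C\eta\tau^{q+1}\ge(K-C\eta-C\tau)\tau^{q+1}.$$

This is impossible when $\eta$ and $\tau$ are small. Hence $\rho(P_\tau)\asymp\tau$, and Corollary 1 applies.

*Part (ii).* The argument also covers $\tau_n=0$. We have $P_{\tau_n}\to P_0$, $\theta^*\to0$, and $\hat\theta\to_p0$. On a finite sample space, this proves the claims about the matrices.

At zero, the scores are $2(2Y-1)(W_1,W_2)'$ and $2(2Y-1)W_1$. Under $P_0$ the negative Hessians are $\operatorname{diag}(8,4)$ and $8$. With $\mathbb G:=\sqrt n(\hat P-P_{\tau_n})$, put

$$Z_1:=\mathbb G[(2Y-1)W_1]/\sqrt2,\qquad Z_2:=\mathbb G[(2Y-1)W_2].$$

Both are asymptotically standard normal. Expanding the score equations gives, up to $o_P(1)$,

$$\sqrt n(\hat a-a^*)=(Z_1/\sqrt8,\ Z_2/2)',\qquad\sqrt n(\hat b-b^*)=Z_1/\sqrt8.$$

The resulting gains in total log-likelihood are $(Z_1^2+Z_2^2)/2$ and $Z_1^2/2$, again up to $o_P(1)$. By (10) and $n\tau_n^{q+1}\to0$, we have $\sqrt n\sup|L^*|\to0$ and $n\hat PL^*\to_p0$. Therefore

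$$n\hat d=Z_2^2/2+o_P(1),\qquad\sqrt nL(\hat\theta)=Z_2(2Y-1)W_2+o_P(1),$$

the latter uniformly on the sample space. It follows that $n\hat\sigma^2=Z_2^2+o_P(1)$.

*Part (iii).* This uses the analytic continuation argument familiar from tests of inequality hypotheses (Lehmann 1952; Andrews 2012). Let $\pi_n(h_1,h_2)$ be the power of a similar test at $P_{h_1/\sqrt n,\,h_2/\sqrt n,\,0}$.

Fix $h_1>0>h_2$. For large $n$, the gap at $(\beta,\gamma)=(h_1,h_2)/\sqrt n$ is negative when $\zeta=0$, by (10). It is positive when $\zeta=n^{-2/3}$, by (8). So it vanishes at some $\zeta_n\in(0,n^{-2/3})$. Replacing $\zeta_n$ by zero changes the law of the sample by $O(\sqrt n\zeta_n)=o(1)$ in total variation. Similarity thus gives $\pi_n(h_1,h_2)\to\alpha$.

The functions $\pi_n$ are equicontinuous on compact sets, and the family is locally asymptotically normal with nonsingular information. Every subsequential limit is therefore the power function of a test in a Gaussian shift experiment (van der Vaart 1998, Theorem 15.1), and so is real analytic on $\mathbb R^2$. It equals $\alpha$ on an open quadrant, hence everywhere.

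Thus $\pi_n(h,h)\to\alpha$ for every $h$. A diagonal argument gives $h_n\to\infty$ with $h_n=o(\sqrt n)$ and $\pi_n(h_n,h_n)\to\alpha$. Take $\tau_n:=h_n/\sqrt n$. ∎

### A.4. Proof of Theorem 6

*Step 1: the models.* Let $X=(Y,V_1,V_2,U)\in\{-1,1\}^3\times[0,1)$, let $\mu=\nu$ be the uniform distribution, and let $\Theta_A=\Theta_B=[1/4,3/4]$. For each $l\ge9$ define the following objects.

- The interval $I_l:=(\frac12+\frac1{l+1},\frac12+\frac1l)$ has midpoint $a_l$. Its middle half contains $J_l:=[a_l,a_l+2^{-l}]$.
- The smooth function $\omega_l:\mathbb R\to[0,1]$ has compact support in $I_l$ and equals one on the middle half.
- The smooth curve $S_l:\mathbb R\to[-1,1]^{2^l}$ visits every vertex of the cube at some point of $J_l$.
- With $j_l(U):=1+\lfloor2^lU\rfloor$, put $h_l(a):=V_1+V_2S_{l,j_l(U)}(a)$, so that $|h_l|\le2$.

Choose $r_l>0$ so that the $r_l$-neighborhood of the support of $\omega_l$ lies in $I_l$, and so that each coordinate of $S_l$ changes by at most $1/16$ between points of $I_l$ less than $r_l$ apart. Set

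$$R(a):=\sum_{l\ge9}\eta_l\,\omega_l(a)h_l(a),\qquad f_A(X;a):=(1+aY)(1+R(a)),\qquad f_B(X;b):=1+bY.$$

Here $0<\eta_l\le r_l^2/4$, which implies $\eta_l<1/256$. In addition, $\eta_l$ is so small that the $l$th summand and its first $l$ derivatives are bounded by $2^{-l}\bar\eta$, for a small constant $\bar\eta$.

The function $R(a)$ does not involve $Y$ and has mean zero under $\mu$. Hence both $f_A$ and $f_B$ are densities, and their logarithms have the required smoothness.

*Step 2: the sign of the gap.* For any distribution $Q$ with $QY\in\Theta_B$, the maximizer of $Q\ell_B$ is $b=QY$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$,

$$b\text{ in the middle half of }I_l\ \text{ and }\ Qh_l(b)\ge\tfrac1{64}\quad\Longrightarrow\quad d(Q)\ge\tfrac{\eta_l}{64}-4\eta_l^2>0.\tag{11}$$

Write $N:=2^l$. For $b\in J_l$ and $m\in[-\frac12,\frac12]^N$, let $P_{b,m}$ have density

$$(1+bY)(1+\tfrac3{16}V_1)(1+m_{j_l(U)}V_2).$$

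These densities are bounded away from zero. The criterion of model B is uniformly strongly concave with maximizer $b$, and that of model A is within $C\bar\eta$ of it in $C^2$ norm. By Lemma 2, for small $\bar\eta$ all these distributions, for all $l$, lie in one class. Moreover,

$$P_{b,m}h_l(a)=\tfrac3{16}+m'S_l(a)/N.\tag{12}$$

Let $m\in\{-\frac14,\frac14\}^N$. If $S_l(b)=4m$, then $d(P_{b,m})>0$ by (11) and (12). If $S_l(b)=-4m$, then $d(P_{b,m})\le0$. To see this, use Pinsker's inequality to obtain

$$P_{b,m}L(a,b)\le-(a-b)^2/2+P_{b,m}R(a).$$

The right side is nonpositive in each of the three possible cases.

- If $a$ is in the support of no $\omega_i$, then $R(a)=0$.
- If $a$ is in the support of $\omega_i$ and $|a-b|\ge r_i$, then $|R(a)|\le2\eta_i\le(a-b)^2/2$.
- If $a$ is in the support of $\omega_i$ and $|a-b|<r_i$, then $i=l$, and (12) is at most $\frac3{16}-\frac14+\frac1{64}<0$.

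By continuity, each $m\in\{-\frac14,\frac14\}^N$ has a point $b(m)\in J_l$ with $d(P_{b(m),m})=0$.

*Step 3: an alternative that the given test misses.* For large $n$ take $l:=\lceil\frac32\log_2n\rceil$, so that $n^{3/2}\le N<2n^{3/2}$. Replacing $b(m)$ by $a_l$ changes the law of the sample by at most $n/N\to0$ in total variation. Validity therefore implies

$$\max_{m\in\{-1/4,1/4\}^N}E_{P_{a_l,m}}\psi_n\le\alpha+o(1).$$

Now use moment matching, as in Lepski, Nemirovski, and Spokoiny (1999). Under the prior $\Pi_0$, the coordinates of $m$ are independent and uniform on $\{-\frac14,\frac14\}$. Under $\Pi_1$ they are independent and equal $-\frac12,0,\frac12$ with probabilities $\frac18,\frac34,\frac18$. The first three moments agree.

The sample density is a polynomial in $m$, and its degree in $m_j$ is the number of observations with $j_l(U_i)=j$. The two mixture densities therefore coincide unless some cell contains at least four observations. Under either mixture, that event has probability at most $n^4/N^3\to0$. Hence the $\Pi_1$-average power of $\psi_n$ at $P_{a_l,m}$ is at most $\alpha+o(1)$.

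Under $\Pi_1$, $\sum_j|m_j|/N\to_p1/8$. We can thus select $m_n$ with $\sum_j|m_{nj}|/N\le5/32$ such that $P_n:=P_{a_l,m_n}$ satisfies (i). By (12),

$$P_nh_l(a)\ge1/32\quad\text{for all }a,\tag{13}$$

and so $d(P_n)>0$ by (11).

*Step 4: a test that detects this alternative.* Suppose that a distribution $Q$ satisfies two conditions: $|QY-a_l|\le n^{-1/4}$, and the laws of $(V_1,V_2,j_l(U))$ under $Q$ and $P_n$ are within $1/128$ in $\ell_1$ distance. For large $n$, $QY$ then lies in the middle half of $I_l$, whose length is of order $(\ln n)^{-2}$. By (13) and $|h_l|\le2$, implication (11) gives $d(Q)>0$. So every $Q$ with $d(Q)\le0$ violates one of the two conditions.

For any known distribution on $N'$ points, $C\sqrt{N'}/\varepsilon^2$ observations suffice to distinguish it from all distributions at $\ell_1$ distance at least $\varepsilon$, with both error probabilities at most $1/3$ (Valiant and Valiant 2017). Here $N'=4N$, $\varepsilon=1/128$, and $n^{4/5}/\sqrt N\to\infty$. A majority vote over disjoint blocks of the first $\lceil n^{4/5}\rceil$ observations therefore makes both error probabilities vanish uniformly.

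Reject in favor of model A if this vote accepts the law of $(V_1,V_2,j_l(U))$ under $P_n$ and the mean of $Y$ over the same observations is within $n^{-1/4}/2$ of $a_l$. That mean has standard deviation at most $n^{-2/5}$. The rejection probability thus tends to one under $P_n$, and to zero uniformly over all $Q$ with $d(Q)\le0$. This proves (ii). ∎
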